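\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Accuracy of the Proxy Point Method via the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proxy point method compresses a kernel matrix by sampling the kernel on a contour. Suppose that the kernel is holomorphic in its first variable on a disk of radius $R$, and is evaluated in a concentric disk of radius $r<R$. Lepilov and Xia showed that $p$ equispaced proxy points on the circle of radius $\sqrt{Rr}$ then give an error of order $(r/R)^{p/4}$, with an explicit constant times the maximum of the kernel on an intermediate circle. We give a short proof of this result, with a smaller constant than theirs. The error is the value at $t=1$ of a holomorphic function with a zero of order at least $p$ at $t=0$, and the maximum principle does the rest. No integral is evaluated, no coefficient is estimated, and no tail of a series is summed. We deduce the corresponding matrix bounds and show that the proof also applies to kernels holomorphic on a polydisk.
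\end{abstract}

\noindent\textbf{Key words.} kernel matrix, proxy point method, approximation error, trapezoidal rule, maximum principle

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 65D32, 30C80

\section{Introduction}
Many fast matrix algorithms replace a block of a kernel matrix by a product $UV^T$ of two thin matrices. When the kernel is analytic, the factors can often be written down without inspecting the block. Proxy point methods do this by evaluating the kernel at a few auxiliary points. They are closely tied to the fast multipole method \cite{GR} and its kernel-independent versions \cite{MR,YBZ}. To use them reliably, one needs to know how the error depends on the number of auxiliary points.

For the kernels $1/(x-y)^d$, this question was studied by Ye, Xia, and Ying \cite{YXY}, who obtain the proxy points from the trapezoidal rule for Cauchy's formula. Lepilov and Xia \cite[Proposition~2.1]{LX} proved an explicit error bound for every kernel that is holomorphic in its first variable on a disk. That bound is the basis of their analysis and the subject of this note. Their proof adapts the Laurent series argument of Trefethen and Weideman \cite[Theorem~2.2]{TW}, and they mention residue calculus as an alternative. The same quadrature rule has also been studied in connection with interpolation \cite{AKT} and matrix functions. In the latter setting, Takahira, Ohashi, Sogabe, and Usuda \cite[Proposition~5]{TOSU} use a double Taylor series to prove an estimate that they attribute to \cite[Theorem~18.1]{TW}. Its scalar case implies the bound of \cite{LX}, and theirs is the closest earlier proof that we know.

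Each of these approaches finds an exact expression for the error, splits it in two, and estimates the parts. Here, we never compute the error. We scale the proxy circle by $t$ and the evaluation point by $t^2$, and observe that the error becomes $O(t^p)$. The maximum principle then turns the trivial bound on a circle $|t|>1$ into the exponential bound at $t=1$. This proves the result of \cite{LX} in a few lines, under the same hypotheses. Our contribution is this proof; the rate of convergence is not new.

We also recover the matrix estimates that \cite{LX} draws from this result. One of them, a relative bound for univalent kernels, requires the inner radius to be attained by an evaluation point. We make the dependence on this condition explicit and show that it cannot be omitted.

Section~\ref{sec:proxy} contains the proof and its consequences for kernel matrices and for some Toeplitz matrices. Section~\ref{sec:disc} compares the proof with the earlier ones. Section~\ref{sec:ext} treats other exponents and several variables.

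The following notation is used below.
\begin{itemize}
\item $\B(c,r)$ is the open disk in $\mathbb{C}$ with center $c$ and radius $r$.
\item For integers $i\le j$, we write $[i,j]=\{i,\dots,j\}$.
\item For finite ordered sets $X$ and $Y$, $k(X,Y)$ is the matrix $(k(x,y))_{x\in X,\,y\in Y}$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.
\item The integer $p\ge1$ is the number of proxy points, and $\omega=e^{2\pi i/p}$.
\end{itemize}

\section{Error analysis for the proxy point method}\label{sec:proxy}
Let $D=\B(c,r)$ and $E=\B(c,R)$, where $0<r<R$. Let $X\subseteq\overline{D}$ and $Y$ be finite sets, and let $k:E\times Y\to\mathbb{C}$ be holomorphic in its first variable. The proxy points are
\begin{equation}\label{eq:points}
z_j=c+\sqrt{Rr}\,\omega^j,\qquad j\in[1,p].
\end{equation}
Discretizing Cauchy's formula at these points suggests a separable approximation to $k(x,y)$, whose error is
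\begin{equation}\label{eq:error}
\varepsilon(x,y)=k(x,y)-\frac{\sqrt{Rr}}{p}\sum_{j=1}^p\frac{\omega^jk(z_j,y)}{z_j-x}.
\end{equation}
To state the bounds, we set
\begin{equation}\label{eq:const}
q=(R/r)^{1/4},\qquad \alpha=\frac{2q}{q-1},\qquad F=\B(c,rq^3),\qquad M_y=\max_{z\in\partial F}|k(z,y)|.
\end{equation}

\subsection{Entrywise accuracy}
Two ratios govern the error: that of $|x-c|$ to the proxy radius, and that of the proxy radius to $R$. If we multiply the proxy radius by $t$ and $x-c$ by $t^2$, both ratios are multiplied by $t$. The proof studies the error as a function of this one parameter. The outer inequality below is \cite[Proposition~2.1]{LX}.

\begin{proposition}\label{prop:main}
Let $0<r<R$, and let $k(\cdot,y)$ be holomorphic on $\B(c,R)$. With the notation \eqref{eq:points}--\eqref{eq:const}, for every $p\ge1$ and every $x$ with $|x-c|\le r$,
\begin{equation}\label{eq:main}
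|\varepsilon(x,y)|\le\Bigl(1+\frac{\alpha}{2}\Bigr)\frac{M_y}{q^p}\le\alpha\,\frac{\max_{z\in\partial F}|k(z,y)|}{(R/r)^{p/4}-1}.
\end{equation}
\end{proposition}

\begin{proof}
Put $g(w)=k(c+\sqrt{Rr}\,w,y)=\sum_{a\ge0}g_aw^a$ and $u=(x-c)/\sqrt{Rr}$. Then $g$ is holomorphic for $|w|<q^2$, we have $|g(w)|\le M_y$ for $|w|\le q$, and $|u|\le q^{-2}$. The function
\begin{equation}\label{eq:phi}
\phi(t)=g(t^2u)-\frac1p\sum_{j=1}^p\frac{g(t\omega^j)}{1-tu\omega^{-j}}
\end{equation}
is therefore holomorphic for $|t|<q^2$, and $\phi(1)=\varepsilon(x,y)$.

The $j$th fraction in \eqref{eq:phi} has the Taylor series $\sum_{a,b\ge0}g_au^b\omega^{j(a-b)}t^{a+b}$. When $a+b<p$, the mean of $\omega^{j(a-b)}$ over $j$ is $1$ if $a=b$ and $0$ otherwise. So the terms of degree less than $p$ that survive are the terms $g_a(t^2u)^a$, and these cancel against $g(t^2u)$. Hence $\phi(t)/t^p$ is holomorphic.

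On the circle $|t|=q$, we have $|t^2u|\le1$ and $|tu|\le1/q$. By the maximum principle,
\[
|\phi(1)|\le\max_{|t|=q}\left|\frac{\phi(t)}{t^p}\right|\le\frac{1}{q^p}\left(M_y+\frac{M_y}{1-1/q}\right)=\Bigl(1+\frac\alpha2\Bigr)\frac{M_y}{q^p}.
\]
The second inequality in \eqref{eq:main} holds because $\alpha>2$.
\end{proof}

The proof also shows why $\sqrt{Rr}$ is a natural proxy radius. With a general radius $\rho\in(r,R)$, the same construction gives a function holomorphic for $|t|<\min(R/\rho,\rho/r)$, and this disk is largest when $\rho=\sqrt{Rr}$.

\subsection{Accuracy for kernel matrices}
Let $l=|X|$, $m=|Y|$, and $K=k(X,Y)$. Define
\begin{equation}\label{eq:UV}
U=\frac{\sqrt{Rr}}{p}\left(\frac{\omega^j}{z_j-x}\right)_{x\in X,\,j\in[1,p]},\qquad V=\bigl(k(z_j,y)\bigr)_{y\in Y,\,j\in[1,p]},
\end{equation}
so that the entries of $K-UV^T$ are the numbers $\varepsilon(x,y)$. As in \cite{LX}, we pass from absolute to relative bounds by means of the classical growth theorem \cite[Theorem~2.6]{Duren}. It states that if $f$ is holomorphic and univalent on $\B(c,R)$ and $\sigma=|z-c|/R<1$, then
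\begin{equation}\label{eq:growth}
\frac{\sigma R|f'(c)|}{(1+\sigma)^2}\le|f(z)-f(c)|\le\frac{\sigma R|f'(c)|}{(1-\sigma)^2}.
\end{equation}

\begin{proposition}\label{prop:matrix}
In the setting of this section,
\begin{equation}\label{eq:abs}
\|K-UV^T\|_2\le\|K-UV^T\|_F\le\sqrt{lm}\,\Bigl(1+\frac\alpha2\Bigr)\frac{\max_{y\in Y}M_y}{q^p}.
\end{equation}
Suppose in addition that $l\ge2$, that $c\in X$, and that each $k(\cdot,y)$ is univalent on $E$. Then
\begin{equation}\label{eq:rel}
\frac{\|K-UV^T\|_2}{\|K\|_2}\le\frac{lm\,\alpha\,(1+\lambda\beta)}{(R/r)^{p/4}-1},
\end{equation}
where $\lambda=r/\max_{x\in X}|x-c|$ and $\beta=2q^3(1+q^{-8})/(1-q^{-1})^2$.
\end{proposition}

\begin{proof}
Squaring and summing \eqref{eq:main} gives \eqref{eq:abs}. For \eqref{eq:rel}, fix $y$, let $f=k(\cdot,y)$, and choose $x_*\in X$ farthest from $c$. In \eqref{eq:growth}, a point $z\in\partial F$ has $\sigma=q^{-1}$, while $x_*$ has $\sigma=q^{-4}/\lambda\le q^{-4}$. Using the upper bound at $z$ and the lower bound at $x_*$, we get
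\[
\frac{|f(z)-f(c)|}{|f(x_*)-f(c)|}\le\frac{\lambda q^3(1+q^{-4})^2}{(1-q^{-1})^2}\le\lambda\beta.
\]
Both $f(c)$ and $f(x_*)$ lie in one column of $K$, so $|f(c)|\le\|K\|_2$ and $0<|f(x_*)-f(c)|\le\sqrt2\,\|K\|_2$. Thus $M_y\le\sqrt2\,(1+\lambda\beta)\|K\|_2$. Insert this in \eqref{eq:abs} and use $\sqrt{2lm}\le lm$ and $1+\alpha/2\le\alpha$.
\end{proof}

The bound \eqref{eq:abs} implies the first part of \cite[Proposition~2.2]{LX}, with $U$ normalized as in \cite[Section~2.1]{LX}. The second part is \eqref{eq:rel} with $\lambda=1$. Its proof in \cite{LX} uses a point of $X$ at distance exactly $r$ from $c$, although the statement does not list this assumption. The next example shows that $\lambda$ is needed in general.

\begin{example}
Let $c=0$ and $R=1$, and fix $r$ and $p$. Take a single $y$, the bounded univalent kernel $k(z,y)=z/(2-z)$, and $X=\{0,\eta\}$ with $0<\eta<r$. Then $|\varepsilon(0,y)|=\sum_{\nu\ge1}(\sqrt r/2)^{\nu p}$ is positive and independent of $\eta$, while $\|K\|_2\le\eta$. As $\eta\to0$, the relative error therefore grows at least in proportion to $\lambda=r/\eta$.
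\end{example}

\subsection{Blocks of Toeplitz matrices}
The application in \cite{LX} is to an $n\times n$ matrix $T$ with off-diagonal entries $T_{ij}=f(|i-j|)$. Let $I\subsetneq[1,n]$ consist of $N$ consecutive indices, where $N$ is a positive multiple of $4$, and let $c$ be its midpoint. Let $X$ be the middle $N/2$ indices of $I$, and let $Y=[1,n]\setminus I$. The submatrix $T_{X\times Y}$ equals $k(X,Y)$, where $k(z,y)=f(y-z)$ for $y>c$ and $k(z,y)=f(z-y)$ for $y<c$. We form $U$ and $V$ as in \eqref{eq:UV}, with $R=N/2$ and $r=N/4$.

\begin{corollary}\label{cor:toeplitz}
If $f$ is holomorphic and univalent on $\B(n/2,n/2)$, then
\[
\|T_{X\times Y}-UV^T\|_F\le\frac{3n}{2^{p/4}}\left(|f(n/2)|+\frac{n^3}{2}|f'(n/2)|\right).
\]
\end{corollary}

\begin{proof}
Every $y\in Y$ satisfies $(N+1)/2\le|y-c|\le n-(N+1)/2$. So for $z\in E$, the argument of $f$ in $k(z,y)$ lies within $(n-1)/2$ of $n/2$. Hence $k(\cdot,y)$ is holomorphic on $E$, and \eqref{eq:growth} with $\sigma\le1-1/n$ gives $M_y\le|f(n/2)|+(n^3/2)|f'(n/2)|$. Now apply \eqref{eq:abs}, noting that $lm=N(n-N)/2\le n^2/8$ and that $1+\alpha/2<8$ for $q=2^{1/4}$.
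\end{proof}

Thus, if $|f(n/2)|$ and $|f'(n/2)|$ grow at most polynomially in $n$, a fixed tolerance is reached with $O(\log n)$ proxy points. This is the proxy point count used in the hierarchical construction of \cite[Section~3]{LX}, which we do not revisit.

\section{Discussion}\label{sec:disc}
We compare the proof of Proposition~\ref{prop:main} with the three other routes known to us, keeping its notation.

The proof in \cite{LX} starts from Cauchy's formula and expands the integrand in a Laurent series on an annulus. It identifies the error with the aliased coefficients and bounds the integrand on the annulus. It then estimates the coefficients of positive and negative index on two different circles, and sums the two tails.

The proof in \cite{TOSU} multiplies the Taylor series of $g$ by a geometric series and averages over the roots of unity. Our check that $\phi(t)=O(t^p)$ is the low-order part of that computation. The argument in \cite{TOSU} goes on to split the full double series into the ranges $a<b$, $a=b$, and $a>b$. It reindexes the outer two ranges, applies Cauchy's estimate to each $g_a$, and sums two double geometric series. In the present notation, the result is
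\[
|\varepsilon(x,y)|\le\frac{M_y}{1-q^{-3}}\left(\frac1{q^{2p}-1}+\frac1{q^p-1}\right),
\]
which is typically sharper than \eqref{eq:main} by a constant factor. With the parameter $t$, all of these later steps disappear, since terms of degree $p$ or more never have to be examined.

The residue approach, suggested in \cite{LX,TW}, amounts to Hermite's remainder formula for interpolation at roots of unity; see \cite{AKT} for the link between this rule and interpolation. One integrates $g(w)/((w-u)(w^p-1))$ over $|w|=q$ and computes $p+1$ residues. This expresses the error as a contour integral plus a contribution from the pole at $u$, and the two are bounded separately. That argument is also short, but it needs the residue theorem and still has two error terms. In \eqref{eq:phi}, the two sources of error are absorbed into a single zero, and the only quantitative input is the triangle inequality.

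Dividing out a zero before applying the maximum principle is the classical proof of Schwarz's lemma. The ingredient that we have not found elsewhere is the deformation \eqref{eq:phi}, which makes that device apply to the proxy point error.

\section{Extensions}\label{sec:ext}
The proof uses neither the particular circle $|t|=q$ nor the fact that $k$ has only one complex variable. It therefore gives the extension to several variables proposed in \cite[Section~5]{LX}, for polydisks and tensor products of the rule \eqref{eq:error}. We suppress $y$ and normalize to $c=0$ and $\sqrt{Rr}=1$. With $\theta=\sqrt{r/R}$, the two radii become $\theta$ and $1/\theta$. For $j\in[1,p]^d$, write $\omega^j=(\omega^{j_1},\dots,\omega^{j_d})$.

\begin{proposition}\label{prop:multi}
Let $0<\theta<1$, let $g$ be holomorphic on $\{w\in\mathbb{C}^d:\|w\|_\infty<1/\theta\}$, and let $\|u\|_\infty\le\theta$. Then for every $p\ge1$ and $1<\tau<1/\theta$,
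\[
\Biggl|g(u)-\frac1{p^d}\sum_{j\in[1,p]^d}\frac{g(\omega^j)}{\prod_{\nu=1}^d(1-u_\nu\omega^{-j_\nu})}\Biggr|\le\left(1+\frac1{(1-\tau\theta)^d}\right)\frac{\max_{\|w\|_\infty\le\tau}|g(w)|}{\tau^p}.
\]
\end{proposition}

\begin{proof}
The function
\[
\phi(t)=g(t^2u)-\frac1{p^d}\sum_{j\in[1,p]^d}\frac{g(t\omega^j)}{\prod_{\nu=1}^d(1-tu_\nu\omega^{-j_\nu})}
\]
is holomorphic for $|t|<1/\theta$. Its $j$th fraction expands as $\sum_{a,b}g_au^b\omega^{j\cdot(a-b)}t^{|a|+|b|}$, where $a$ and $b$ are now multi-indices. If $|a|+|b|<p$, then $|a_\nu-b_\nu|<p$ for each $\nu$, so averaging over $j$ leaves only $a=b$. As before, $\phi(t)/t^p$ is holomorphic. On $|t|=\tau$, we have $\|t^2u\|_\infty\le\tau$, and each factor in the denominators has modulus at least $1-\tau\theta$. The maximum principle gives the stated bound for $|\phi(1)|$.
\end{proof}

Taking $\tau=(R/r)^s$ gives the rate $(r/R)^{sp}$ for every fixed $0<s<1/2$, and Proposition~\ref{prop:main} is the case $d=1$, $s=1/4$. The constant blows up as $s\to1/2$. For $d=1$ and kernels bounded on $E$, the endpoint rate $(r/R)^{p/2}$ follows from the estimate in \cite{TOSU}.

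\end{document}
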